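# What Budget Guidance Enforces: Sharp Bounds for Diffusion Planning with Real-Time Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion planner can respond to a budget $b$ revealed at deployment by following a reward critic and adding a cost penalty of weight $n$ whenever the predicted cost exceeds $b$. This rule, introduced in TREBI, is justified by a target distribution that is safe and close to the data. However, the rule does not sample that target. In this paper, we determine its worst-case behavior over all bounded data distributions, with exact scores and critics. The answer depends on the mean cost $\mu$ of the data and on the constant $\kappa=1+(\alpha\Delta/\pi)^2$, where $\alpha$ is the guidance scale and $\Delta$ is the range of the return. For $b\ge\mu$, the worst-case overshoot is asymptotic to $\kappa\log n/(2\alpha n)$, and the worst-case KL divergence from the data has order $n^\kappa$. For $b<\mu$, three trajectories suffice to drive the violation probability to one as $n$ grows. Finally, for $b>\mu$, a logarithmic barrier on the same cost critic gives almost-sure safety and bounded divergence when its weight exceeds $\kappa/2$. This threshold is sharp.

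## 1 Introduction

Safe offline reinforcement learning (RL) seeks policies that respect a cost budget using only logged data. When the budget changes during deployment, retraining for each value is impractical. TREBI (Lin et al., 2023) avoids retraining by planning with a diffusion model and two budget-independent critics, which predict the return and the cost of a noisy trajectory. The budget enters only through a switch that turns on the cost gradient.

The theory of TREBI concerns a target distribution that satisfies two constraints: every trajectory meets the budget, and the KL divergence from the data is small. The sampler is a different object, because it applies the penalty to a *conditional mean* of the cost. This leaves a natural question: which of the two constraints does the switching rule enforce?

In this paper, we answer this question with matching upper and lower bounds that are independent of the dimension and need no convexity or smoothness. The rule enforces the larger of the budget and the mean cost of the data, with a vanishing overshoot. It does not enforce the divergence constraint. The reward term alone has bounded divergence and the cost term alone has divergence $O(n)$, but together they can reach order $n^{1+(\alpha\Delta/\pi)^2}$.

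The analysis also gives two remedies. One transformed critic extends the safety guarantee to budgets below the mean. A barrier of sufficient weight enforces both constraints.

## 2 Related Work

**Safe Diffusion Planning.** TREBI builds on Diffuser (Janner et al., 2022). Chen et al. (2026) report that switching can be unreliable, attribute this to inaccurate cost prediction, and analyze to first order the cost added by reward guidance. The failures we prove occur with exact predictions. Xiao et al. (2023) and Gadginmath et al. (2026) correct the denoising steps using control barrier functions of a known constraint. Guo et al. (2026) enforce hard constraints through a Doob transform learned for the constraint set. Our barrier uses only the existing cost critic.

**Theory of Guidance.** Guidance by a regressed energy is known to be inexact (Lu et al., 2023). Dandapanthula and Boffi (2026) analyze a different, finite-particle bias for Gaussians and their mixtures. The closest results for general data concern a single predictor. Azangulov et al. (2025) use Itô's formula to bound classifier confidence and obtain a KL bound linear in the guidance weight. Jiao et al. (2025) prove improvement in expectation. Takakura et al. (2026) show that guidance by a mean reward has path divergence proportional to its reward gain. We use the same martingale viewpoint, but our exponent comes from the interaction of two predictors and has no counterpart in those results.

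**Martingale Inequalities.** Our upper bound uses the classical link between quadratic variation and weighted inequalities (Izumisawa and Kazamaki, 1977; Kazamaki, 1994). Our lower bounds use splitting constructions in the manner of Burkholder (1984). We turn them into data distributions through the observation that diffusion resolves separated scales in order (Dieleman, 2024).

## 3 Preliminaries

### 3.1 Problem Setting

An *instance* consists of a compactly supported trajectory distribution $p$ on some $\mathbb R^d$, a Borel return $R$ with values in $[0,\Delta]$, and a bounded Borel cost $C\ge0$. We study one planning call, so $p$ is conditioned on the current state and $b$ is the remaining budget. Let $\mathcal I_\mu$ be the class of instances with $\mathbb E_pC=\mu$.

Lin et al. (2023) seek a distribution $q$ with $q(C\le b)=1$ and $\mathrm{KL}(q\|p)\le\epsilon$. One exists exactly when $p(C\le b)\ge e^{-\epsilon}$. Their smoothed target is

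$$q^*_{b,n}\propto p\,e^{\Phi(R,C)},\qquad \Phi(r,c)=\alpha r-\alpha n(c-b)_+. \tag{1}$$

Throughout, $\alpha,\Delta>0$, and

$$D=\alpha\Delta,\qquad \kappa=1+D^2/\pi^2 .$$

The letter $K$ denotes positive constants depending only on $D$, and also on the barrier weight when there is one. The symbol $\asymp$ denotes equality up to such constants.

### 3.2 Diffuser with Budget Guidance

We index noise by the signal-to-noise ratio $t$ (Montanari, 2023). A rescaled noisy trajectory is $Y_t=t\tau+\widetilde W_t$, where $\tau\sim p$ and $\widetilde W$ is an independent Brownian motion. Let $m_t(y)$, $R_t(y)$ and $C_t(y)$ be the conditional means of $\tau$, $R(\tau)$ and $C(\tau)$ given $Y_t=y$. These are the exact minimizers of the squared losses on which TREBI trains its three networks.

In continuous time, the denoising loop of TREBI is

$$dY_t=\big[m_t+\nabla_y\Phi(R_t,C_t)\big](Y_t)\,dt+dW_t,\qquad Y_0=0, \tag{2}$$

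where $\nabla_y\Phi=\alpha\nabla R_t-\alpha n\mathbf 1\{C_t>b\}\nabla C_t$. Its output is $\tau=\lim_{t\to\infty}Y_t/t$, whose law we denote by $\hat q$. Without guidance, $\hat q=p$.

## 4 Guarantees of Budget Guidance

We treat budgets above the mean cost in Subsection 4.1 and budgets below it in Subsection 4.2. Subsection 4.3 presents the barrier.

### 4.1 A Martingale Perspective of Budget Guidance

Without guidance, the two critics form a planar martingale. Guidance reweights the paths of this martingale, so the analysis takes place in two dimensions whatever the value of $d$.

**Theorem 4.1.** *Let $0<\mu\le b$, $\alpha nb\ge1$ and $s>0$. Then*

$$\sup_{\mathcal I_\mu}\hat q(C\ge b+s)\asymp\frac\mu b\min\big\{1,\ (\alpha nb)^\kappa e^{-2\alpha ns}\big\}, \tag{3}$$

$$\frac1K\frac\mu b(\alpha nb)^\kappa\le\sup_{\mathcal I_\mu}\mathrm{KL}(\hat q\|p)\le\frac D2+K\frac\mu b(\alpha nb)^\kappa. \tag{4}$$

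*Proof.* See Appendix A.2 for the upper bounds and Appendix A.5 for the lower bounds.

Consider $\mu=b/2$, so that at least half of the data is safe. The target (1) then has density at most $2e^{D-\alpha n(C-b)_+}$ with respect to $p$. Its overshoot is $O(1/n)$, and its divergence is at most $D+\log2$ for every $n$. By Eq. (3), the worst-case overshoot of the sampler is instead $\kappa\log(\alpha nb)/(2\alpha n)+O(1/n)$. By Eq. (4), its divergence is superlinear in $n$. For comparison, the reward term alone has divergence at most $D/2$, and the cost term alone at most $\alpha n\mu/2$ (Appendix A.2).

**The Origin of the Exponent.** The following picture motivates the proof. Suppose that $\rho_t=\alpha R_t$ moves as a Brownian motion in $(0,D)$, and that the slack $b-C_t$ is proportional to the martingale $e^{\pi^2t/(2D^2)}\sin(\pi\rho_t/D)$. For the slack to grow from $1/(\alpha n)$ to $b$, the process $\rho$ must survive for time $T=(2D^2/\pi^2)\log(\alpha nb)$.

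Without guidance, this has probability of order $1/(\alpha nb)$. Reward guidance pushes $\rho$ out of the interval and multiplies the probability by about $e^{-T/2}=(\alpha nb)^{1-\kappa}$. The sampler therefore returns to the budget about $(\alpha nb)^\kappa$ times. Each return adds a constant to the divergence and gives another chance to overshoot.

### 4.2 Budgets below the Mean Cost

The experiments of Lin et al. (2023) set the budget to a fraction of the mean cost of an unconstrained policy, so small budgets are of particular interest. For $b<\mu$, the rule guarantees only the level $\mu$.

**Theorem 4.2.** *Let $0\le b<\mu$.*

*(a) For every $s>0$, $\sup_{\mathcal I_\mu}\hat q(C\ge\mu+s)\to0$ as $n\to\infty$.*

*(b) Let $c_0\in(b,\mu)$ and $\delta\in(0,1/2)$. There are a distribution $p$ on three points of $\mathbb R$ and a cost $C$ with $\mathbb E_pC=\mu$ and $p(C=0)=1-2\delta$ such that, for every return, $\hat q(C=c_0)\to1$ as $n\to\infty$.*

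*Proof.* See Appendix A.3.

The instance in (b) does not depend on $n$. Increasing the penalty raises its violation probability from nearly zero to nearly one, while the violation probability of the target tends to zero. Selecting the best of a fixed number of samples does not change the limit.

The threshold can be moved by training the cost critic on $f(C)=(1-e^{-\lambda C})/\lambda$ for a fixed $\lambda>0$.

**Corollary 4.3.** *Suppose $p(C\le b_0)\ge e^{-\epsilon}$. Run Eq. (2) with cost $f(C)$, budget $f(b)$ and penalty $ne^{\lambda b}$. For all $b\ge b_0+\epsilon/\lambda$ with $\alpha nb\ge1$ and all $s>0$,*

$$\hat q(C\ge b+s)\le K\Big(\alpha n\frac{e^{\lambda b}-1}{\lambda}\Big)^{\kappa}e^{-2\alpha nf(s)}.$$

*Proof.* Since $\mathbb E_pe^{-\lambda C}\ge e^{-\epsilon-\lambda b_0}\ge e^{-\lambda b}$, we have $\mathbb E_pf(C)\le f(b)$. Apply Eq. (3), using $f(b+s)-f(b)=e^{-\lambda b}f(s)$. ∎

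Thus one critic serves all budgets that meet TREBI's feasibility condition with margin $\epsilon/\lambda$.

### 4.3 A Barrier Algorithm

To control the divergence as well, we keep the networks and replace the potential in Eq. (2) by $\Phi(r,c)=\alpha r+\nu\log(b-c)$. The switch becomes the single formula

$$\nabla_y\Phi=\alpha\nabla R_t-\frac{\nu\,\nabla C_t}{b-C_t}. \tag{5}$$

Without the reward term, the slack is a time-changed Bessel process of dimension $2\nu+1$, whose classical threshold is $\nu=1/2$ (Revuz and Yor, 1999, Chapter XI). Reward guidance multiplies this threshold by $\kappa$.

**Theorem 4.4.** *Let $0<\mu<b$, and use the guidance (5).*

*(a) If $\nu>\kappa/2$, then on every instance in $\mathcal I_\mu$ the sampler never reaches the barrier, $\hat q(C<b)=1$, and*

$$\mathrm{KL}(\hat q\|p)\le K\Big(1+\log\frac b{b-\mu}\Big). \tag{6}$$

*Moreover, $\hat q(C\ge b-\eta)\le K(\eta/(b-\mu))^m$ for all $\eta>0$, where $m>0$ depends only on $D$ and $\nu$.*

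*(b) If $0<\nu<\kappa/2$, then $\mathrm{KL}(\hat q\|p)$ is unbounded on $\mathcal I_\mu$, even among instances in which every trajectory is safe.*

*Proof.* See Appendix A.6.

The logarithm in Eq. (6) is unavoidable. If the cost takes only the values $0$ and $b'>b$, then every safe distribution has divergence at least $\log(b'/(b'-\mu))$, and $b'$ can be arbitrarily close to $b$. The transformed critic of Corollary 4.3 can also be used in the barrier, for any $b>b_0+\epsilon/\lambda$.

## 5 Conclusion

We determined the worst-case safety and divergence of TREBI's switching rule. The mean cost decides which budgets it can guarantee. The constant $\kappa$ governs its overshoot, its divergence, and the barrier weight needed to enforce both constraints.

Our results concern one planning call, in continuous time and with exact networks. The extremal instances in Theorem 4.1 depend on $n$ and have many separated scales, so typical data may behave much better. We give no guarantee of near-optimal return for the barrier. Its discretization and the critical weight $\nu=\kappa/2$ remain open.

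## A Proofs and Derivations

### A.1 The Change of Measure

Let $P$ and $Q$ be the unguided and guided laws of $Y$, with filtration $(\mathcal F_t)$. Along a path, we abbreviate $R_t(Y_t)$ and $C_t(Y_t)$ to $R_t$ and $C_t$. Under $P$, these are bounded continuous martingales, with $dR_t=\nabla R_t\cdot dW_t$ and $dC_t=\nabla C_t\cdot dW_t$. They converge to $R(\tau)$ and $C(\tau)$.

Suppose $\nabla\Phi$ is bounded on the range of the critics, and set

$$N=\int\partial_r\Phi\,dR_t+\int\partial_c\Phi\,dC_t .$$

The conditional expectation of the remaining quadratic variation of $N$ is uniformly bounded, so $N$ is a BMO martingale. The stochastic exponential of a continuous BMO martingale is uniformly integrable (Kazamaki, 1994, Theorem 2.3). Girsanov's theorem then gives

$$\frac{dQ}{dP}=e^{N_\infty-\langle N\rangle_\infty/2},\qquad \mathrm{KL}(\hat q\|p)\le\mathrm{KL}(Q\|P)\le\tfrac12\mathbb E_Q\langle N\rangle_\infty. \tag{7}$$

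In particular, $Q$ and $P$ are equivalent, so the limits above also exist under $Q$.

For a function $G$ on the plane and a direction $v$, define

$$\mathcal L_vG=\partial_v^2G+2\,\partial_v\Phi\,\partial_vG .$$

By Itô's formula, the $Q$-drift of $G(R_t,C_t)$ is $\frac12\sum_{i=1}^d\mathcal L_{v_i}G$, where $v_i=(\partial_iR_t,\partial_iC_t)$. This formula is unchanged by affine changes of coordinates in the plane.

For the hinge (1), we use

$$\rho=\alpha r\in[0,D],\qquad z=\alpha n(c-b)\ge-B,\qquad B=\alpha nb,\qquad S=\alpha ns,$$

so that $\Phi=\rho-z_+$. Let $L$ be the local time of $z_t$ at zero. The process $\widetilde N=N-\langle N\rangle$ is a $Q$-local martingale, and Tanaka's formula gives

$$d\Phi=dN-\tfrac12dL=d\widetilde N+d\langle N\rangle-\tfrac12dL. \tag{8}$$

Consequently, for $\theta>0$,

$$d e^{-\theta\Phi}=e^{-\theta\Phi}\Big(-\theta\,d\widetilde N+\tfrac{\theta(\theta-2)}2\,d\langle N\rangle+\tfrac\theta2\,dL\Big). \tag{9}$$

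### A.2 Proof of the Upper Bounds in Theorem 4.1

We first count the returns to the budget. Define

$$U_1=\inf\{t:z_t=0\},\quad V_k=\inf\{t>U_k:z_t=1\},\quad U_{k+1}=\inf\{t>V_k:z_t=0\}.$$

Let $J=\#\{k:U_k<\infty\}$ and $\bar B=\max\{B,1\}$.

**Lemma A.1.** *For every instance and every $b\ge0$, $\mathbb E_QJ\le K\bar B^\kappa Q(U_1<\infty)$.*

*Proof.* It suffices to show that $Q(V_k=\infty\mid\mathcal F_{U_k})\ge K^{-1}\bar B^{-\kappa}$ on $\{U_k<\infty\}$.

First condition on $\mathcal F_{U_k}$. Let $T$ be the next time at which $|z|=1$, and let $E$ be the event that $T=\infty$ or $z_T=-1$. Optional stopping gives $P(E)\ge1/2$. Let $A=\langle N\rangle_T-\langle N\rangle_{U_k}$. On this interval, $\rho\in[0,D]$ and $z\in[-1,1]$, so $\mathbb E_PA\le2(D^2/4+1)$. By Eq. (8), the logarithm of the density ratio over the interval is at least $-D-1-A/2$. Jensen's inequality on $E$ yields

$$Q(E)\ge\tfrac12e^{-D-1-\mathbb E_PA}\ge K^{-1}.$$

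If $T=\infty$, then $V_k=\infty$. Otherwise, condition on $\mathcal F_T$ with $z_T=-1$, which is possible only if $B\ge1$. Let $E'$ be the event that $z$ never returns to zero. The maximal inequality for the nonnegative martingale $z+B$ gives $P(E')\ge1/B$.

Let $A'=\langle\rho\rangle_\infty-\langle\rho\rangle_T$. The martingale $\rho$ is a time-changed Brownian motion confined to $[0,D]$. The classical exit-time bound for an interval gives

$$P(A'>u)\le\frac4\pi e^{-\pi^2u/(2D^2)}.$$

For $u=(2D^2/\pi^2)\log(8B/\pi)$, the right side equals $1/(2B)$. On $E'$ the cost gradient stays off, so the remaining density ratio is $e^{\rho_\infty-\rho_T-A'/2}$. Therefore

$$Q(E')\ge e^{-D-u/2}P(E',\,A'\le u)\ge\frac{e^{-D}}{2B}\Big(\frac{8B}\pi\Big)^{1-\kappa}\ge e^{-D}(3B)^{-\kappa}.$$

Multiplying the two estimates proves the lemma. ∎

**Overshoot.** On $[V_k,U_{k+1}]$, the local time is constant. By Eq. (9), $e^{-2\Phi}$ is then a bounded $Q$-martingale. It starts at no more than $e^2$, and it is at least $e^{2S-2D}$ when $z\ge S$. The same argument applies on $[0,U_1]$ if $z_0>0$. For $S>1$, the maximal inequality and Lemma A.1 give

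$$Q\big(\sup_tz_t\ge S\big)\le e^{2D-2(S-z_0)}\mathbf 1\{z_0>0\}+K\,Q(U_1<\infty)\,\bar B^\kappa e^{-2S}. \tag{10}$$

Now let $\mu\le b$ and $B\ge1$. The density up to $U_1$ is at most $e^D$, so

$$Q(U_1<\infty)\le e^DP(U_1<\infty)\le e^D\mu/b .$$

Every violation requires $U_1<\infty$. This proves the upper bound in Eq. (3) for $S\le2$, and together with Eq. (10) it proves the bound for $S>2$.

**Divergence.** We bound the expected increase of $\langle N\rangle$ under $Q$ on each interval, conditionally on its start.

- On $[0,U_1]$, Eq. (8) bounds it by $D$.
- On $[V_k,U_{k+1}]$, Eq. (8) bounds it by $D+1$.
- On $[U_k,V_k]$, we have $-1\le\Phi\le D$. Eq. (9) with $\theta=3$ bounds it by $\frac23e^{3D+3}$.

Hence $\mathbb E_Q\langle N\rangle_\infty\le D+K\mathbb E_QJ$. Eq. (7) and Lemma A.1 give the upper bound in Eq. (4). ∎

For the reward term alone, the $Q$-drift of $\rho$ is $d\langle N\rangle$, so $\mathbb E_Q\langle N\rangle_\infty\le D$. For the cost term alone, the drift of $z$ is $-d\langle N\rangle$, so $\mathbb E_Q\langle N\rangle_\infty\le z_0+B=\alpha n\mu$. These give the two comparisons in Subsection 4.1.

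### A.3 Proof of Theorem 4.2

Apply Eq. (10) at the level $\alpha n(\mu+s-b)$, with $z_0=\alpha n(\mu-b)$. Uniformly on $\mathcal I_\mu$,

$$Q\big(\sup_tC_t\ge\mu+s\big)\longrightarrow0\qquad(n\to\infty). \tag{11}$$

This proves (a).

For (b), place masses $\delta,\delta,1-2\delta$ at the points $-\ell,0,1$. Give them the costs $c_0,h,0$, where $h=\mu/\delta-c_0$. The mean cost is $\mu$. The posterior weight of a point $\tau$ is proportional to $p(\tau)e^{y\tau-t\tau^2/2}$. Hence, for every $t\ge0$,

$$C_t(y)\ge\frac{\delta h}{\delta+\delta e^{-\ell y}+(1-2\delta)e^y}.$$

Take $y=\ell^{-1/2}$. As $\ell\to\infty$, the right side tends to $(\mu-\delta c_0)/(1-\delta)$, which exceeds $\mu$. Fix $\ell$ and $s>0$ such that the right side is at least $\mu+s$. Then also $h>\mu+s$.

On the event $\sup_tC_t(Y_t)<\mu+s$, the continuous path $Y$ never reaches $y$, so $\tau\le0$. On the same event, $C(\tau)<h$, so $\tau=-\ell$. By Eq. (11), the probability of this event tends to one. ∎

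### A.4 Splitting Trees

A *splitting tree* is a rooted binary tree with labels $w_i\in[0,\Delta]\times[0,\infty)$. Each internal node $i$, with children $i0$ and $i1$, satisfies

$$w_i=(1-p_i)w_{i0}+p_iw_{i1},\qquad 0<p_i<1 .$$

The *unguided walk* moves from $i$ to $i1$ with probability $p_i$. The *guided walk* does so with probability

$$q_i=\frac{\int_0^{p_i}e^{-2\phi_i}}{\int_0^1e^{-2\phi_i}},\qquad \phi_i(\theta)=\Phi\big((1-\theta)w_{i0}+\theta w_{i1}\big). \tag{12}$$

For the barrier, we require all cost labels to be below $b$.

**Lemma A.2.** *For every finite splitting tree, there are instances in which the output determines a leaf, $(R,C)$ is the label of that leaf, and the mean cost is the cost label of the root. Under $p$, the leaf has the law of the unguided walk. Under $\hat q$, its law is arbitrarily close to that of the guided walk.*

*Proof.* Use one coordinate for each internal node. Set $\tau_i=\ell^{-|i|}\xi_i$, where $|i|$ is the depth and the $\xi_i\sim\mathrm{Bernoulli}(p_i)$ are independent. Following the bits from the root selects a leaf, whose label defines $(R,C)$. It remains to find the guided law as $\ell\to\infty$.

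Under $P$, the posterior mean of $\xi_i$ at time $t$ is $\Theta_i(\ell^{-2|i|}t)$. The $\Theta_i$ are independent continuous martingales whose laws do not depend on $\ell$. They solve $d\Theta_i=\Theta_i(1-\Theta_i)\,dW_i$, start at $p_i$, and converge to $\xi_i$. We use the same copies for all $\ell$.

The critics equal $\Lambda$ evaluated at these posterior means, where $\Lambda$ is the multi-affine extension of the leaf label as a function of the bits. Writing each integral in its own clock gives

$$N_\infty=\sum_i\int_0^\infty a_i^\ell\,d\Theta_i,\qquad \langle N\rangle_\infty=\sum_i\int_0^\infty(a_i^\ell)^2\,d\langle\Theta_i\rangle .$$

Here $a_i^\ell(t)=\nabla\Phi(\Lambda)\cdot\partial_i\Lambda$, with the $j$th argument of $\Lambda$ equal to $\Theta_j(\ell^{2(|i|-|j|)}t)$. Since the other processes are independent of $\Theta_i$, we may compute the $i$th integral in the filtration that contains them from the start.

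Fix $t>0$. As $\ell\to\infty$, the shallower arguments tend to $\xi_j$ and the deeper ones to $p_j$. Thus $a_i^\ell(t)\to\phi_i'(\Theta_i(t))$ if $i$ is on the selected path, and $a_i^\ell(t)\to0$ otherwise.

The discontinuity of the hinge gradient does not affect this almost-sure limit. Either the cost component of $\partial_i\Lambda$ tends to zero, or the limiting cost equals $b$ for at most one value of $\Theta_i(t)$. The latter event has probability zero.

The integrands are uniformly bounded, and $\mathbb E\langle\Theta_i\rangle_\infty\le1/4$. By dominated convergence and Itô's isometry, the density (7) converges in probability to

$$\prod_{i\text{ on the path}}\mathcal E_i,\qquad \mathcal E_i=\exp\Big(\int_0^\infty\phi_i'(\Theta_i)\,d\Theta_i-\tfrac12\int_0^\infty\phi_i'(\Theta_i)^2\,d\langle\Theta_i\rangle\Big).$$

Each $\mathcal E_i$ has mean one. Under its tilt, $\int_0^{\Theta_i}e^{-2\phi_i}$ is a bounded martingale, so $\mathbb E[\mathcal E_i\xi_i]=q_i$. By independence, the limiting density has mean one and gives the leaf the law of the guided walk. Scheffé's lemma completes the proof. ∎

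By data processing and the chain rule, these instances have divergence at least

$$\sum_i\Pr(\text{the guided walk visits }i)\,\mathrm{kl}(q_i\|p_i)-o(1), \tag{13}$$

where $\mathrm{kl}$ is the binary divergence. We may also use infinite trees in lower bounds. Indeed, after truncation at depth $k$, both this sum and the probability of reaching a specified set of leaves increase to their full values as $k\to\infty$.

**Lemma A.3.** *Let $\Omega$ be a compact set of admissible labels. Suppose $G$ and $\Phi|_\Omega$ extend to $C^2$ functions near $\Omega$, and every point of $\Omega$ has a direction $v$ with $\mathcal L_vG<0$. From every $w\in\Omega$ there is a splitting tree in $\Omega$ whose guided walk ends on $\partial\Omega$ almost surely and satisfies $\mathbb E\,G(\mathrm{end})\le G(w)$.*

*Proof.* By compactness, there are $h,\gamma>0$ such that every $w\in\Omega$ has a unit direction $v$ with $\mathcal L_vG\le-\gamma$ on $w+[-h,h]v$. Split each interior point into $w+h_+v$ and $w-h_-v$. Here $h_\pm$ is the minimum of $h$ and the distance to $\partial\Omega$ in the direction $\pm v$.

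Along the segment, take the coordinate $\zeta$ with derivative $e^{-2\Phi}$. By Eq. (12), the guided step preserves the mean of $\zeta$. Moreover, $d^2G/d\zeta^2=e^{4\Phi}\mathcal L_vG<0$. Thus $G$ is a bounded supermartingale along the walk.

A step with $h_+=h_-=h$ decreases its conditional mean by at least a fixed positive amount. In any other step, the nearer endpoint lies on $\partial\Omega$ and is chosen with probability bounded below. Both kinds of steps therefore have finite expected number. ∎

### A.5 Proof of the Lower Bounds in Theorem 4.1

By monotonicity in $s$, we may assume $S\ge2$. We first take $\mu=b$ and put the root at $(\rho,z)=(D/2,0)$. All probabilities below refer to the guided walk.

**The Auxiliary Function.** Let $\omega=\pi/D$, so that $(\kappa-1)\omega^2=1$. Write $x=-z$. For a constant $M\ge1$ chosen below, define

$$\varphi(\rho)=e^{-\rho}\sin^{1-\kappa}(\omega\rho),\qquad H(\rho,x)=(x+M)^\kappa\varphi(\rho).$$

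On $x\ge0$, we have $\Phi=\rho$. In the coordinates $(\rho,x)$, take the direction $v=(1,(x+M)u)$ with $u=\omega\cot(\omega\rho)$. Then

$$\partial_v\log H=u-1,\qquad \partial_v^2\log H=-\kappa u^2+(\kappa-1)(\omega^2+u^2)=1-u^2 .$$

It follows that

$$\mathcal L_vH/H=1-u^2+(u-1)^2+2(u-1)=0 .$$

Also $\mathcal L_ve^{-\rho}=-e^{-\rho}<0$. Lemma A.3 therefore applies to $G=H+e^{-\rho}$ on

$$\Omega=\{0<\rho<D,\ x\ge0,\ H\le H^*\},\qquad H^*=e^{-D}(B+M)^\kappa .$$

This set is compact because $\varphi$ diverges at both endpoints. It lies in $\{x\le B\}$ because $\varphi\ge e^{-D}$, so its cost labels are nonnegative.

**The Rounds.** A round starts at a point $(\rho,0)$ in the coordinates $(\rho,z)$ and proceeds as follows.

1. Split with $p_i=1/2$ into $(\rho+a,-1)$ and $(\rho-a,1)$, where $a=a(\rho)$ and $|a|\le1/10$. Call the new first coordinate $\rho'$.
2. From $(\rho',1)$, split into $(\rho',0)$, which starts a new round, and $(\rho',S)$, which is a *violation* leaf.
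3. From $(\rho',-1)$, run the tree of Lemma A.3, stopping immediately if $H\ge H^*$. An endpoint with $H\ge H^*$ is an *escape* leaf. Any other endpoint has $z=0$ and starts a new round.

By Eq. (12), Step 1 moves down with probability

$$\frac{\int_0^1e^{2(1+a)z}dz}{\int_0^1e^{2(1+a)z}dz+\int_0^1e^{-2az}dz}\in\Big[\frac23,\frac56\Big]. \tag{14}$$

Step 2 gives a violation with probability $(e^2-1)/(e^{2S}-1)$. Each round thus ends in a violation with conditional probability between $e^{-2S}$ and $3e^{-2S}$. The number $J'$ of rounds therefore has finite mean, and

$$e^{-2S}\,\mathbb EJ'\le\Pr(\text{violation})\le3e^{-2S}\,\mathbb EJ'. \tag{15}$$

**The Choice of $a$ and $M$.** Choose $\eta\in(0,1)$ such that

$$\tfrac23(1+\eta)^{1-\kappa}+\tfrac13(1-\eta)^{1-\kappa}<1 .$$

This is possible because the left side equals one at $\eta=0$ and has negative derivative there. Set $a=\eta\rho$ near $0$, $a=-\eta(D-\rho)$ near $D$, and $a=0$ elsewhere.

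Near either endpoint, $\varphi$ is asymptotic to a constant times the distance to that endpoint raised to the power $1-\kappa$. If the two neighborhoods are small enough, Eq. (14) gives

$$\mathbb E\varphi(\rho')\le(1-\gamma)\varphi(\rho)+K\qquad\text{for all }\rho\in(0,D),$$

with $\gamma>0$ depending only on $D$. Fix $M$ such that $(1+1/M)^\kappa(1-\gamma)\le1$.

**The Escape Probability.** Let $\Psi=H/M^\kappa$ at the starts of rounds and at escape leaves, and let $\Psi=0$ at violation leaves. Thus $\Psi=\varphi(\rho)$ at the start of a round. By Lemma A.3, the value at the end of that round satisfies

$$\mathbb E\Psi\le(1+1/M)^\kappa\,\mathbb E\varphi(\rho')+1\le\varphi(\rho)+K .$$

Initially $\Psi\le1$, while $\Psi\ge K^{-1}B^\kappa$ at an escape leaf. Summing over rounds and using $J'\ge1$ gives $\Pr(\text{escape})\le KB^{-\kappa}\,\mathbb EJ'$.

The walk ends in an escape or a violation almost surely. With Eq. (15), this yields

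$$\mathbb EJ'\ge K^{-1}\min\{B^\kappa,e^{2S}\}.$$

Eq. (15) and Lemma A.2 now give the lower bound in Eq. (3).

By Eq. (14) and Pinsker's inequality, each round contributes at least $1/18$ to the sum (13). Taking $S=\max\{2,\frac\kappa2\log B\}$ gives the lower bound in Eq. (4).

Finally, if $\mu<b$, add a root with cost $\mu$ that splits into costs $0$ and $b$ at $\rho=D/2$. The potential is constant along this split, so the guided walk enters the preceding tree with probability $\mu/b$. ∎

### A.6 Proof of Theorem 4.4

In this subsection, $x=b-c$ and $\Phi=\rho+\nu\log x$. For $\nu>1/2$ and a parameter $0<\omega\le\pi/D$, put

$$\sigma=\sqrt{2\nu-1},\qquad \theta=\omega(\rho-D/2),\qquad g'(\rho)=\frac{\nu-1+\sigma\tan\theta}{\nu^2},\qquad F=\log x+g(\rho).$$

For a direction $v=(a,xu)$, we have $\partial_vF=g'a+u$ and

$$\begin{aligned}\mathcal L_vF&=(g''+2g')a^2+2(1+\nu g')au+\sigma^2u^2\\&=\Big(\sigma u+\frac{\sigma+\tan\theta}\nu a\Big)^2+\frac{\sigma\omega-1}{\nu^2\cos^2\theta}\,a^2 .\end{aligned} \tag{16}$$

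Note that $\nu>\kappa/2$ is equivalent to $1/\sigma<\pi/D$.

**Part (a).** Choose $\omega\in(1/\sigma,\pi/D)$. Then $g$ is smooth on $[0,D]$, and Eq. (16) gives $\mathcal L_vF\ge K^{-1}(a^2+u^2)$.

Let $x_0=b-\mu$. For $0<\eta<x_0$, let $T_\eta$ be the first time at which $x_t=\eta$. Let $Q_\eta$ be the law obtained by turning guidance off at $T_\eta$. The coefficients of $N$ are then bounded, so Eq. (7) applies.

Before $T_\eta$, put $I_t=|\nabla\rho_t|^2+|\nabla x_t|^2/x_t^2$. The drift of $F$ is at least $I_t/K$, whereas $d\langle F\rangle$ and $d\langle N\rangle$ are at most $KI_t\,dt$. The stopped process $F$ is bounded and satisfies $F-F_0\le\log(b/x_0)+K$. Therefore

$$\mathrm{KL}(Q_\eta\|P)\le K\,\mathbb E_{Q_\eta}\int_0^{T_\eta}I_t\,dt\le K\big(1+\log(b/x_0)\big).$$

The same estimates show that the stopped process $e^{-mF}$ is a supermartingale for a small $m=m(D,\nu)>0$. Hence

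$$Q_\eta(T_\eta<\infty)\le K(\eta/x_0)^m. \tag{17}$$

For $\eta'<\eta$, the laws $Q_{\eta'}$ and $Q_\eta$ agree up to $T_\eta$. By Eq. (17), they converge in total variation as $\eta\to0$. The limit $Q$ agrees with each $Q_\eta$ up to $T_\eta$. It is therefore the law of the sampler, and the sampler never reaches the barrier.

Lower semicontinuity of the divergence gives Eq. (6) and $Q\ll P$, so $x_t\to b-C(\tau)$ almost surely. Applying Eq. (17) at $2\eta$ gives the stated margin bound, which is trivial when $2\eta\ge x_0$. Letting $\eta\to0$ gives $\hat q(C<b)=1$.

**Part (b).** We construct trees whose labels all have $0<x\le b$. Let the root $(D/2,b-\mu)$ split into $(D/2,b)$ and $w_0=(D/2,x_*)$, for a small fixed $x_*>0$. The guided walk reaches $w_0$ with a fixed positive probability. By Lemma A.2, it suffices to make the sum (13) below $w_0$ arbitrarily large.

Suppose first that $\nu\le1/2$. Keep $\rho$ fixed, and split $x$ into $x/2$ and $2x$ as long as $x\le b/2$. Under the guided walk, $x^{1-2\nu}$ is a martingale, or $\log x$ is when $\nu=1/2$. Thus $\log x$ is a random walk with nonpositive drift, and the expected number of steps is infinite. Every step contributes the same positive amount to the sum (13).

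Now suppose that $1/2<\nu<\kappa/2$, and take $\omega=\pi/D$. Then $\sigma\omega<1$, and $g$ tends to $+\infty$ at both endpoints. Choose

$$a=\cos\theta,\qquad u=-\frac{\sigma\cos\theta+\sin\theta}{\sigma\nu}.$$

By Eq. (16), $\mathcal L_vF=(\sigma\omega-1)/\nu^2<0$. Moreover, $\partial_vF$ is bounded. Hence $G=e^{mF}$ satisfies $\mathcal L_vG<0$ for a small fixed $m>0$.

For $0<\eta<x_*$, apply Lemma A.3 on the compact set

$$\Omega=\{0<\rho<D,\ x\ge\eta,\ G\le2G(w_0)\}.$$

Since $g$ is bounded below, $x\le Kx_*$ on $\Omega$. This is less than $b$ when $x_*$ is small enough, independently of $\eta$. By Markov's inequality, the walk ends on $x=\eta$ with probability at least $1/2$.

Split each such endpoint once more, at fixed $\rho$, into $x=\eta/2$ and $x=b$. The unguided probability of $x=b$ is at most $\eta/b$. By Eq. (12), its guided probability is at least $1-2^{1-2\nu}$. The binary divergence of this split is therefore at least

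$$(1-2^{1-2\nu})\log(b/\eta)-\log2,$$

which tends to infinity as $\eta\to0$. ∎
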